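# Minimum Word Length of Floor-Free Transceivers for Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rounding places a ceiling on the rate guarantees of floating-point massive multiple-input-multiple-output (MIMO) transceivers. Lifting it takes a word length proportional to $\log\rho$, where $\rho$ is the signal-to-noise ratio (SNR). In this paper, we determine how far this length can be reduced when number formats are chosen freely. Each of $M$ antennas exchanges one $b$-bit word per symbol with a central unit, which stores $B\ge1$ bits of channel information per antenna and has unrestricted computing power. We assume independent Rayleigh fading, a fixed number $K$ of users, symbols with a fixed smooth density on a ring, and $M$ at least a constant times $\log^4\rho$. First, we show that $b=B=1$ keeps the rate within a constant of full precision in the single-user uplink and, for every $K$, in the downlink. Then, for the uplink with $K\ge2$, we prove that a bounded loss requires $B=\Omega(b^{-3}4^{-b}\log\rho)$, whatever the formats and the detector. Finally, we construct a mixed-precision receiver that has bounded loss with $B=\max\{1,4^{-b}\log\rho\}$. The minimum common word length of the multi-user uplink is therefore $(\frac12+o(1))\log\log\rho$.

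## I. Introduction

Massive MIMO base stations (BSs) handle one signal sample and several channel coefficients for every antenna. The word lengths of these operands govern much of the circuit area, storage and data movement [1]. It is therefore natural to make them as short as possible.

Fang, Chen, Chen and Yin [2] studied this problem for floating-point arithmetic and derived rate bounds for maximal ratio and zero-forcing (ZF) processing. Their bounds saturate as the SNR $\rho$ grows, which they call the *floor effect*. To stay within a constant of full precision, these bounds need significands of at least $\frac12\log\rho-O(1)$ bits. The authors also found that rounding breaks uplink-downlink duality for one user, whereas the two directions behave alike for several users. To reduce the loss, they proposed low-precision sums inside blocks and high-precision sums across blocks (see also [3]).

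Other number formats can shorten one of the two operands. Modulo quantizers keep only the low-order digits of a sample [4], [5], and they were applied to massive MIMO in [6]. Recovery of the symbols then relies on an accurate channel, either given or learned from many samples [7]. Conversely, finite-alphabet equalizers [8] apply short coefficients to longer samples. Precoders with coarse outputs and full channel knowledge were designed in [9]. Regression in which each covariate-response pair is separately reduced to a few bits was studied in [10].

These works leave two questions open. Can both operands be short without a floor, and if so, how short? A lower bound must allow the channel to be encoded jointly across antennas, so that a small memory can describe combinations of many coefficients very accurately. General bounds on the Fisher information of quantized samples [11] allow each word a constant share of the information, and thus give no loss that grows with $\rho$. Closer in spirit is the bound for correlation estimation in [12], where the parameter is visible only in the dependence between two parties' data.

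We answer both questions in the model of Sec. II, which has Rayleigh fading, fixed $K$, a fixed smooth symbol density on a ring, and unrestricted central computation. The constructions need $M\ge C_0\log^4\rho$, while the converse holds for every $M$. Our contributions are as follows.

- **One-bit transceivers without a floor.** One-bit samples and one stored bit per antenna achieve the full-precision rate up to a constant in the single-input-multiple-output (SIMO) uplink. The same holds in the multiple-input-single-output (MISO) and multi-user MISO (MU-MISO) downlinks.
- **A converse for all number formats.** In the multi-user SIMO (MU-SIMO) uplink, a bounded loss with $b$-bit samples requires $\Omega(b^{-3}4^{-b}\log\rho)$ stored bits per antenna. This holds even when every quantizer depends on the whole memory.
- **A nearly optimal mixed-precision architecture.** Wrap-around sums over blocks of $4^b$ antennas meet this memory bound up to a factor $O(b^3)$. The $\frac12\log\rho$ bits of [2] can thus be reduced to $(\frac12+o(1))\log\log\rho$, and no further.

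*Organization:* Sec. II gives the model. Secs. III and IV treat one user and several users, respectively. Sec. V presents the mixed-precision architecture, Sec. VI discusses the results, and Sec. VII concludes.

*Notation:* Bold letters denote vectors and matrices, $\mathrm j^2=-1$, and $\log$ has base 2. We identify $\mathbb C^K$ with $\mathbb R^{2K}$, with real inner product $\langle\cdot,\cdot\rangle$ and standard basis $\mathbf u_1,\dots,\mathbf u_{2K}$. Rates are in bits, while the entropy $\mathcal H$ and the divergence $D$ are in nats. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $K$ and the symbol density.

## II. System Model

### A. System Description

A BS with $M$ antennas serves $K$ single-antenna users at SNR $\rho\ge2$. As in [2], the uplink and downlink signals are

$$\mathbf z=\sqrt\rho\,\mathbf H\mathbf x+\mathbf n,\qquad \mathbf y=\sqrt\rho\,\mathbf H^H\mathbf s+\mathbf n,\tag{1}$$

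where $\mathbf H\in\mathbb C^{M\times K}$ and the noise have independent $\mathcal{CN}(0,1)$ entries. We require $\|\mathbf s\|\le1$.

The symbols $x_k$ are independent, with a fixed smooth density supported on the ring $\frac12\le|x_k|\le1$. This models a dense amplitude-phase constellation. Let $p$ be the density of $\mathbf x$, and let $\mathcal X$ be the product of the $K$ rings.

A transceiver produces estimates $\hat x_k$. Its sum rate and its *gap* per user are

$$R=\sum_{k=1}^KI(x_k;\hat x_k),\qquad \Gamma=\log(\rho M)-R/K.\tag{2}$$

No transceiver has $R>K\log(1+\rho M)$. Hence $\Gamma\le C$ means that the rate is within a constant of full precision. The maximum-entropy bound $I(x_k;\hat x_k)\ge-\log\mathbb E|\hat x_k-x_k|^2-C$ gives

$$\Gamma\le\log\big(\rho M\,\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\big)+C.\tag{3}$$

Let $\mathbf g_i^T$ be the $i$th row of $\mathbf H$. Then $\mathbf f_i=\sqrt2\,\bar{\mathbf g}_i$ is standard normal in $\mathbb R^{2K}$, and

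$$\zeta_i:=\sqrt2\,\Re z_i=\sqrt\rho\,\langle\mathbf f_i,\mathbf x\rangle+\nu_i,\qquad\nu_i\sim\mathcal N(0,1).\tag{4}$$

### B. Finite-Precision Transceivers and Wrap-Around Words

**Definition 1** (*$(b,B)$-transceiver*). Let $b\ge1$ be an integer and let $B\ge1$. The *memory* $W$ is a function of $\mathbf H$ with at most $2^{BM}$ values.

- In a *$(b,B)$-receiver*, antenna $i$ forms a word $q_i=Q_i(z_i,W)$ from an alphabet of size $2^b$, and $\hat{\mathbf x}$ is a function of $(\mathbf q,W)$.
- In a *$(b,B)$-transmitter*, $\mathbf s$ is a function of $(\mathbf x,W)$, each $s_i$ lies in a fixed set of size $2^b$, and $\hat x_k$ is a fixed multiple of $y_k$.

All functions are arbitrary measurable maps. They may depend on $\rho$, on $M$, and on shared randomness independent of $(\mathbf H,\mathbf x,\mathbf n)$.

This definition covers floating-point and fixed-point samples, rounded products, and any subsequent summation. Symbols are processed one at a time, and all channel knowledge used in doing so is counted in $W$. We write

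$$\beta=\min\{1,B/\log\rho\}.\tag{5}$$

Up to a constant, $\beta$ is the fraction of channel rows that the memory could hold at noise-level accuracy.

Our receivers use the following format. Given a real $\phi$, an integer $S\ge2$ and a fresh dither $U$ uniform on $[0,1)$, define the *wrap-around word* of $\phi$ and its *phasor* by

$$q=\Big\lfloor\frac{S\phi}{2\pi}+U\Big\rfloor\bmod S,\qquad[\phi]_S=e^{2\pi\mathrm j(q+1/2-U)/S}.$$

The error of subtractive dithering is uniform and independent of the input [13]. Therefore

$$\mathbb E\big\{[\phi]_S\mid\phi\big\}=\frac{\sin(\pi/S)}{\pi/S}\,e^{\mathrm j\phi}.\tag{6}$$

Phasors determine $\mathbf x$ only locally. The next lemma resolves the ambiguity with few antennas. Part (a) adapts universal quantization [4].

**Lemma 1** (*Acquisition and refinement*). Let $0<\varepsilon\le1$.

(a) Using $C\varepsilon^{-4}\log(\rho M/\varepsilon)$ antennas, each with a one-bit word and $C\log(\rho/\varepsilon)$ stored bits, one can compute $\mathbf x_0\in\mathcal X$ such that, for every $\mathbf x\in\mathcal X$,

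$$\Pr\{\|\mathbf x_0-\mathbf x\|>\varepsilon/\sqrt\rho\}\le1/(\rho M).$$

(b) Suppose that a statistic $\mathbf Y$ has, given $(\mathbf x,\mathbf x_0)$, mean $\Phi(\mathbf x)$ and total variance at most $\sigma^2$. Here $\Phi$ is continuous and may depend on $\mathbf x_0$. Suppose also that

$$\|\Phi(\mathbf x')-\Phi(\mathbf x'')\|\ge\Lambda\|\mathbf x'-\mathbf x''\|$$

for all $\mathbf x',\mathbf x''\in\mathcal X$ within $\varepsilon/\sqrt\rho$ of $\mathbf x_0$. Then some function $\hat{\mathbf x}$ of $(\mathbf Y,\mathbf x_0)$ satisfies

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le4\sigma^2/\Lambda^2+C/(\rho M).$$

*Proof:* See Appendix A. ∎

All our constructions assume

$$M\ge C_0\log^4\rho\tag{7}$$

for a sufficiently large constant $C_0$. We always take $\varepsilon\ge c/\sqrt{\log\rho}$. Acquisition then needs at most $C\log^3\rho\,\log(\rho M)\le M/2$ antennas and as many stored bits.

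## III. Single-User Scenario with One-Bit Words

In this section, $K=1$ and the channel coefficients are $h_1,\dots,h_M$.

### A. SIMO Using Wrapped Logarithms

Without noise, $\ln z_i=\ln(\sqrt\rho h_i)+\ln x$. The low-order digits of $\ln x$ therefore follow from the low-order digits of the other two logarithms. Residues of logarithms are a known number format [14]. We show that a single digit, placed at the noise level, preserves the array gain up to a constant.

**Theorem 1** (*SIMO*). If $K=1$ and (7) holds, there is a $(1,1)$-receiver with $\Gamma\le C$.

*Proof:* For $\rho<600^2$, the claim follows from Theorem 4 below. Otherwise, let $\tau=\lfloor\sqrt\rho/24\rfloor\ge25$, and put

$$\phi_1(z)=\tau\ln|z|,\qquad\phi_2(z)=\tau\arg z.$$

Both maps turn products into sums modulo $2\pi$.

Apply Lemma 1(a) with $\varepsilon=1$, and assign $\lfloor M/4\rfloor$ further antennas to each $r\in\{1,2\}$. Such an antenna outputs the one-bit word of $\phi_r(z_i)$, and the memory holds the one-bit word of $\phi_r(\sqrt\rho h_i)$. Let $Y_r$ be the average of

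$$[\phi_r(z_i)]_2\,\overline{[\phi_r(\sqrt\rho h_i)]_2}$$

over these antennas. The total variance of $\mathbf Y$ is at most $C/M$. With $\xi=n_i/(\sqrt\rho h_ix)$, (6) shows that the mean is

$$\Phi_r(x)=m_r(|x|)e^{\mathrm j\phi_r(x)},\qquad m_r(|x|)=\frac4{\pi^2}\mathbb E\,e^{\mathrm j\phi_r(1+\xi)}.$$

The density of $\xi$ is $\pi^{-1}\rho|x|^2(1+\rho|x|^2|\xi|^2)^{-2}$. The derivative of its logarithm with respect to $\ln|x|$ lies in $[-2,2]$. Hence $m_r$ is 2-Lipschitz as a function of $\ln|x|$.

With probability $0.9$, we have $|n_i/h_i|\le3$. In that case $|\xi|\le6/\sqrt\rho$, so $\tau|\ln(1+\xi)|\le2\tau|\xi|\le\frac12$. Thus

$$|m_r|\ge\tfrac4{\pi^2}\big(0.9\cos\tfrac12-0.1\big)\ge\tfrac14.$$

Now let $x',x''\in\mathcal X$ satisfy $|x'-x''|\le2/\sqrt\rho$, and write $\ln(x''/x')=\alpha=\alpha_1+\mathrm j\alpha_2$. Then $|x'-x''|\le|\alpha|\le8/\sqrt\rho<\pi/\tau$. For the index $r$ with the larger $|\alpha_r|$,

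$$|\Phi_r(x'')-\Phi_r(x')|\ge\tfrac14|e^{\mathrm j\tau\alpha_r}-1|-2|\alpha_1|\ge\Big(\frac\tau{2\pi}-2\Big)|\alpha_r|\ge c\sqrt\rho\,|x'-x''|.$$

Lemma 1(b) gives mean squared error at most $C/(\rho M)$, and (3) completes the proof. ∎

### B. Insights for SIMO and MISO

**Remark 1** (*The single-user floor depends on the format*). The case $K=1$ of Theorem 3 below gives a $(1,1)$-transmitter with $\Gamma\le C$. Thus, under (7), neither direction has an inherent floor, and their best rates agree up to a constant for every $(b,B)$.

**Remark 2** (*Role of the single product*). Theorem 1 uses the fact that the noiseless sample is one product. The next section shows that no format can do the same for a sum of two products.

## IV. Multi-User Scenario with Arbitrary Number Formats

### A. Upper Bound on the Rate of MU-SIMO

We begin with two lemmas. The first concerns one antenna. Fix a user $k$, let $g^\circ$ be either $g_k$ or $\mathrm jg_k$, and put

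$$\lambda=2\Re(\bar n g^\circ),\qquad\lambda'=\lambda\,\mathbf 1\{|g^\circ|^2\le T\},\qquad T\ge1.\tag{8}$$

When $\mathbf g$ is known, $\sqrt\rho\lambda$ is the score of $z=\sqrt\rho\,\mathbf g^T\mathbf x+n$ with respect to $\Re x_k$ or $\Im x_k$, respectively. We write $\mathbb E_{\mathbf x}$ for expectation at a fixed $\mathbf x$.

**Lemma 2** (*A coarsely known channel hides the score*). Let $K\ge2$. Suppose that $\mathbf g$ is independent of $n$ and has density at most $\rho^{1/4}$ times the $\mathcal{CN}(\mathbf 0,\mathbf I_K)$ density. Then

$$\int\mathbb E_{\mathbf x}\big|\mathbb E_{\mathbf x}\{\lambda'\mid z\}\big|\,p(\mathbf x)\,d\mathbf x\le C\sqrt T\rho^{-1/16}.$$

*Proof:* See Appendix B. ∎

A noise-level change of $\mathbf x$ therefore leaves the distribution of each word almost unchanged. It can only move probability around cycles of word values. The second lemma limits the information carried by such motion. Cycle lengths play a related role for nonreversible Markov chains [15].

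**Lemma 3** (*Cycle inequality*). Let $\mathsf e=(\mathsf e_1,\dots,\mathsf e_N)$ have any distribution $\mu$ on $\prod_i\mathbb Z_{m_i}$, where $1\le m_i\le S$. Let $\sigma_i$ be independent uniform signs, independent of $\mathsf e$, and put $q_i=\mathsf e_i+(1+\sigma_i)/2\bmod m_i$. Then

$$\mathbb E\Big(\mathbb E\Big\{\sum_i\sigma_i\Bigm|\mathbf q\Big\}\Big)^2\le4S^2D(\mu\,\|\,\mathrm{uniform}).$$

*Proof:* See Appendix C. ∎

Lemma 3 does not depend on $N$. Informally, one bit of knowledge about the positions on the cycles yields at most $O(4^b)$ units of Fisher information. The proof of the next theorem shows that the memory must also be shared among about $(\log\rho)/b$ independent symbols. This step resembles the repeated use of an extractor against a bounded memory [16].

**Theorem 2** (*Converse for MU-SIMO*). Let $K\ge2$. For all $M\ge1$ and $\rho\ge2$, every $(b,B)$-receiver satisfies

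$$R\le K\log\big(\rho M\cdot4^b\beta\cdot b\ln^2(e/\beta)\big)+C.\tag{9}$$

The same bound holds for $I(\mathbf x;\mathbf q,W)$, given the shared randomness.

*Proof:* See Appendix D. ∎

For fixed $b$ and $B$, the gap is thus at least $(1-o(1))\log\log\rho$, however many antennas are used.

### B. MU-MISO Using One-Bit Layers

The downlink has no such limit. The transmitter knows $\mathbf x$ and can correct its own errors with a few stored group gains. Our scheme is a redundant radix expansion, as used for robust conversion in [17], whose digits are added over the air.

**Theorem 3** (*MISO and MU-MISO*). For every fixed $K\ge1$, under (7), there is a $(1,1)$-transmitter with $\Gamma\le C$.

*Proof:* Let $\eta=(\rho M)^{-1/2}$ and $\theta_l=\frac12(3/4)^l$. Let $L$ be the least integer with $2\theta_L\le\eta$. For each $0\le l<L$ and $1\le r\le2K$, reserve a separate group of

$$m_l=\Big\lfloor\frac{M(3/4)^l}{32K}\Big\rfloor+m_*$$

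antennas, where $m_*=\lceil C_1\log(\rho M)\rceil$. By (7), at most $M/2$ antennas are used.

For antenna $i$ in group $(l,r)$, store $a_i=\operatorname{sign}f_{i,r}$. The group gain

$$\mathbf v_{l,r}=\frac{\sqrt{\pi/2}}{m_l}\sum_ia_i\mathbf f_i$$

has mean $\mathbf u_r$. Project it onto the cube $\|\mathbf v-\mathbf u_r\|_\infty\le1/(4K)$, and store a point $\tilde{\mathbf v}_{l,r}$ of this cube within $\eta$ of the projection. For large $C_1$, sub-Gaussian concentration gives

$$\mathbb E\|\mathbf v_{l,r}-\tilde{\mathbf v}_{l,r}\|^2\le C\eta^2+Ce^{-cm_*}\le C\eta^2.$$

The memory holds at most $M/2+C\log^2(\rho M)\le M$ bits.

Starting from $\mathbf d_0=\mathbf x$, compute

$$\sigma_{l,r}=\operatorname{sign}d_{l,r},\qquad\mathbf d_{l+1}=\mathbf d_l-\theta_l\sum_r\sigma_{l,r}\tilde{\mathbf v}_{l,r},$$

with $\operatorname{sign}0=1$. If $\|\mathbf d_l\|_\infty\le2\theta_l$, then $\|\mathbf d_{l+1}\|_\infty\le\theta_l+\theta_l/2=2\theta_{l+1}$. By induction, $\|\mathbf d_L\|_\infty\le\eta$.

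Antenna $i$ in group $(l,r)$ sends

$$s_i=A\sqrt{\pi/2}\,\theta_l\sigma_{l,r}a_i/m_l,$$

which takes two fixed values. The other antennas are silent. The power is at most $CA^2\sum_l\theta_l^2/m_l\le CA^2/M$, so $A=c\sqrt M$ is admissible. For $\hat{\mathbf x}=\sqrt2\,\mathbf y/(A\sqrt\rho)$,

$$\hat{\mathbf x}-\mathbf x=-\mathbf d_L+\sum_{l,r}\theta_l\sigma_{l,r}(\mathbf v_{l,r}-\tilde{\mathbf v}_{l,r})+\frac{\sqrt2\,\mathbf n}{A\sqrt\rho}.$$

Since $\sum_l\theta_l\le2$, each of the three terms has root mean square at most $C\eta$. Now apply (3). ∎

## V. Mixed-Precision Architecture with Wrap-Around Block Sums

Theorem 2 suggests that one accurate coefficient vector could serve $4^b$ antennas. We now show that it can.

### A. Receiver Architecture

We keep the two-level block structure of [2], but let the sums inside each block wrap around. Integer combinations commute with reduction modulo $S$, which is the principle behind [18] and [19]. A signed sum over $S^2$ antennas has noise of order $S$, so its residue modulo $S$ remains informative. To use that residue, the receiver needs only the gain of the whole block.

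Put

$$S=2^{\min\{b,\,1+\lfloor\frac12\log(1/\beta)\rfloor\}},\qquad N=\lfloor c_1\beta M\rfloor,$$

where $c_1$ is a small constant. Then

$$S^2\le4/\beta\le4\log\rho,\qquad S^2\beta\ge\min\{1,4^b\beta\}.\tag{10}$$

Assign $N$ disjoint blocks of $S^2$ antennas to each coordinate $r\in\{1,\dots,2K\}$. Let $\varepsilon_0$ be another small constant.

**Algorithm 1: Mixed-precision detection**

1. For antenna $i$ in a block of coordinate $r$, store $a_i=\operatorname{sign}f_{i,r}$.
2. For each block, store an approximation $\tilde{\mathbf v}$ of $\mathbf v=(\sqrt\rho/S)\sum_ia_i\mathbf f_i$ with $\mathbb E\|\mathbf v-\tilde{\mathbf v}\|\le\varepsilon_0$.
3. For each received symbol, obtain $\mathbf x_0$ from separate antennas by Lemma 1(a), with $\varepsilon=\varepsilon_0/S$.
4. Form the words $q_i=\lfloor\zeta_i/(2\pi)+U_i\rfloor\bmod S$. In each block, compute $\sum_ia_iq_i\bmod S$. Together with the dithers and stored signs, this determines $\chi=\prod_i[\zeta_i/S]_S^{a_i}$.
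5. Let $Y_r$ be the average of $\Im(\chi e^{-\mathrm j\langle\tilde{\mathbf v},\mathbf x_0\rangle})$ over the blocks of coordinate $r$. Output the estimate of Lemma 1(b).

### B. Performance Analysis

**Theorem 4** (*Achievable rate*). For every fixed $K\ge1$, under (7), Algorithm 1 is a $(b,B)$-receiver with

$$R\ge K\log\big(\rho M\min\{1,4^b\beta\}\big)-C.\tag{11}$$

*Proof:* We first count resources. Since $\mathbb E\|\mathbf v\|^2\le2K\rho S^2$, the quantizer in Appendix A stores $\tilde{\mathbf v}$ in $C\log\rho$ bits. By (10), for small $c_1$ the blocks use $2KNS^2\le M/2$ antennas and $2KN(S^2+C\log\rho)\le BM/2$ bits. Acquisition fits in the remaining halves. Moreover, (7) gives $N\ge c\beta M$.

By (4) and (6),

$$\mathbb E\{\chi\mid\mathbf H,\mathbf x\}=\mu e^{\mathrm j\langle\mathbf v,\mathbf x\rangle},\qquad\mu=e^{-1/2}\Big(\frac{\sin(\pi/S)}{\pi/S}\Big)^{S^2}\ge e^{-1/2}(2/\pi)^4.$$

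Given $\mathbf x$, the blocks are independent of one another and of $\mathbf x_0$. Thus $\mathbf Y$ has total variance at most $2K/N$, and its mean satisfies

$$\Phi_r(\mathbf x)=\mu\,\mathbb E\sin\alpha,\qquad\nabla\Phi_r(\mathbf x)=\mu\,\mathbb E\{\mathbf v\cos\alpha\},$$

where $\alpha=\langle\mathbf v,\mathbf x-\mathbf x_0\rangle+\langle\mathbf v-\tilde{\mathbf v},\mathbf x_0\rangle$.

On the ball $\|\mathbf x-\mathbf x_0\|\le\varepsilon_0/(S\sqrt\rho)$, we have $\mathbb E(1-\cos\alpha)^2\le2\mathbb E|\alpha|\le C\varepsilon_0$. Also, $\mathbb E\mathbf v=S\sqrt{2\rho/\pi}\,\mathbf u_r$. By the Cauchy–Schwarz inequality, the Jacobian of $\Phi$ on this ball is

$$\mu S\sqrt\rho\,\big(\sqrt{2/\pi}\,\mathbf I+\mathbf E(\mathbf x)\big),\qquad\|\mathbf E(\mathbf x)\|_2\le C\sqrt{\varepsilon_0}.$$

Choose $\varepsilon_0$ so that the last bound is at most $\frac14$. Integration along segments shows that Lemma 1(b) applies with $\Lambda=\mu S\sqrt\rho/2$. The mean squared error is at most $C/(\rho NS^2)+C/(\rho M)$. Equations (10) and (3) give (11). ∎

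In the following corollaries, $\Gamma_0$ is any fixed, sufficiently large constant. The other constants may depend on it.

**Corollary 1** (*Required memory*). Let $K\ge2$ and assume (7). An uplink gap $\Gamma\le\Gamma_0$ is achievable with $B=\max\{1,4^{-b}\log\rho\}$, and it requires

$$B\ge c\,b^{-3}4^{-b}\log\rho.$$

*Proof:* Sufficiency follows from Theorem 4. For necessity, Theorem 2 gives $b4^b\beta\ln^2(e/\beta)\ge c$. Since $\ln^2(e/\beta)\le C\beta^{-1/2}$, this implies $\beta\ge c(b4^b)^{-2}$, and hence $\ln(e/\beta)\le Cb$. Substituting back gives the claim. ∎

**Corollary 2** (*Minimum word length*). Assume (7), and let $t^*$ be the least integer $t$ for which a $(t,t)$-transceiver has $\Gamma\le\Gamma_0$. Then $t^*=1$ for SIMO, MISO and MU-MISO. For MU-SIMO with $K\ge2$ and $\ell=\log\log\rho\to\infty$,

$$\tfrac12\ell-2\log\ell-C\le t^*\le\tfrac12\ell-\tfrac12\log\ell+C.\tag{12}$$

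*Proof:* The first claim follows from Theorems 1 and 3. For large $\ell$, the choice $t=\lceil(\ell-\log\ell)/2\rceil+1$ satisfies $t4^t\ge2^\ell$, so Theorem 4 gives the upper bound. In particular, $t^*\le\ell$. Corollary 1 then gives $\ell^44^{t^*}\ge c2^\ell$, which is the lower bound. ∎

## VI. Comparison and Discussion

Table I compares the word lengths needed for a bounded gap under (7).

**Table I: Word length for a bounded gap as $\rho\to\infty$**

| System | Floating-point bounds of [2] | Best possible format |
|---|---|---|
| SIMO | $\ge\frac12\log\rho-O(1)$ | $1$ |
| MISO and MU-MISO | $\ge\frac12\log\rho-O(1)$ | $1$ |
| MU-SIMO, $K\ge2$ | $\ge\frac12\log\rho-O(1)$ | $(\frac12+o(1))\log\log\rho$ |

*1) Duality:* For the floating-point algorithms of [2], the two directions differ for one user and behave alike for several. With optimal formats, this pattern is reversed. By Theorem 2, no choice of format removes the multi-user asymmetry.

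*2) Mixed precision:* For fixed $b$ and growing $\rho$, Corollary 1 shows that a memory of $o(M)$ high-precision words, each of $O(\log\rho)$ bits, cannot give a bounded uplink gap when $K\ge2$. The number of antennas that one such word can serve is between $c4^b$ and $Cb^34^b$.

*3) Limitations:* These results are scaling laws, and the constant gaps have not been optimized. The effective SNRs in (9) and (11) still differ by a factor of order $b\ln^2(e/\beta)$ when $4^b\beta\le1$. Wrap-around words require access to the low-order digits of the received signal, for example through a modulo converter [5]. The memory is computed from the exact channel. The model does not charge for central computation and does not allow feedback to the quantizers within a symbol.

## VII. Conclusions

We have determined, to first order, the word length that removes the floor effect in the model of Sec. II. One bit suffices in the downlink and for a single uplink user. With two or more uplink users, $(\frac12+o(1))\log\log\rho$ bits are necessary, and a mixed-precision receiver with wrap-around block sums attains this length.

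## Appendix A: Proof of Lemma 1

A random vector in $\mathbb R^{2K}$ with second moment at most $A^2$ can be stored in $C\log(2+A/\delta)$ bits with mean error at most $\delta$. To do so, round it to a grid of accuracy $\delta/2$ inside the ball of radius $2A^2/\delta$, and store zero otherwise.

(a) For each of $m$ antennas, store $\tilde{\mathbf f}_i$ with $\mathbb E\|\mathbf f_i-\tilde{\mathbf f}_i\|\le\varepsilon^2/(100\sqrt{K\rho})$. Take a net in $\mathcal X$ with covering radius $\varepsilon/(2\sqrt\rho)$ and at most $(C\sqrt\rho/\varepsilon)^{2K}$ points. Let $\mathbf x_0$ maximize

$$G(\mathbf x')=\frac1m\sum_i\Re\Big([\zeta_i/2]_2\,e^{-\mathrm j\sqrt\rho\langle\tilde{\mathbf f}_i,\mathbf x'\rangle/2}\Big)$$

over the net. By (4) and (6), $\mathbb E_{\mathbf x}G(\mathbf x')$ is within $\varepsilon^2/200$ of

$$\tfrac2\pi e^{-1/8}\exp\big(-\rho\|\mathbf x-\mathbf x'\|^2/8\big).$$

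At the net point nearest to $\mathbf x$, this expression exceeds its value at every point farther than $\varepsilon/\sqrt\rho$ by at least $\varepsilon^2/25$. Take $m=\lceil C\varepsilon^{-4}\log(\rho M/\varepsilon)\rceil$. Hoeffding's inequality and a union bound show that all values of $G$ are within $\varepsilon^2/100$ of their means, except with probability at most $1/(\rho M)$. This proves (a).

(b) Let $\hat{\mathbf x}$ minimize $\|\mathbf Y-\Phi(\cdot)\|$ over the points of $\mathcal X$ within $\varepsilon/\sqrt\rho$ of $\mathbf x_0$. If $\mathbf x$ is among these points, then $\Lambda\|\hat{\mathbf x}-\mathbf x\|\le2\|\mathbf Y-\Phi(\mathbf x)\|$. Otherwise, the squared error is at most $4K$. Taking expectations proves (b). ∎

## Appendix B: Proof of Lemma 2

Let $\varphi$ be the density of $\mathbf g$, so that $\|\varphi\|_2^2\le\|\varphi\|_\infty\le\rho^{1/4}$. Let $F_{\mathbf x}(z)$ be $\mathbb E_{\mathbf x}\{\lambda'\mid z\}$ times the density of $z$. We must bound the average of $\|F_{\mathbf x}\|_1$.

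After integrating out $n$, the Fourier transform of $F_{\mathbf x}$ is

$$\hat F_{\mathbf x}(\omega)=\mathrm je^{-|\omega|^2/4}\int_{|g^\circ|^2\le T}\Re(\bar\omega g^\circ)\,e^{\mathrm j\sqrt\rho\,\Re(\bar\omega\mathbf g^T\mathbf x)}\varphi(\mathbf g)\,d\mathbf g.$$

Hence $|\hat F_{\mathbf x}(\omega)|^2\le T|\omega|^2e^{-|\omega|^2/2}$. The integral is also a Fourier transform in $\mathbf g$, evaluated at $\sqrt\rho\,\omega\bar{\mathbf x}$. Plancherel's theorem on $\mathbb C^K$ therefore gives

$$\int|\hat F_{\mathbf x}(\omega)|^2d\mathbf x\le CT|\omega|^2e^{-|\omega|^2/2}(\rho|\omega|^2)^{-K}\rho^{1/4}.$$

The density $p$ is bounded, and $\min\{1,s^{-K}\}\le s^{-3/2}$ for $s>0$ because $K\ge2$. Combining the two bounds, we obtain

$$\int|\hat F_{\mathbf x}(\omega)|^2p(\mathbf x)\,d\mathbf x\le CT\rho^{-5/4}|\omega|^{-1}e^{-|\omega|^2/2}.$$

The right side is integrable over $\mathbb C$. A second use of Plancherel's theorem yields $\int\|F_{\mathbf x}\|_2^2\,p\,d\mathbf x\le CT\rho^{-5/4}$.

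By the Cauchy–Schwarz inequality, the disc $|z|\le\rho^{9/16}$ contributes at most $C\rho^{9/16}\sqrt T\rho^{-5/8}=C\sqrt T\rho^{-1/16}$ to the average of $\|F_{\mathbf x}\|_1$. For its complement, note that $\mathbb E\lambda'^2\le2T$ and, for $\mathbf x\in\mathcal X$,

$$\Pr\{|z|>\rho^{9/16}\}\le\rho^{1/4}e^{-\rho^{9/8}/(1+K\rho)}\le C\rho^{-1/8}.$$

The Cauchy–Schwarz inequality gives the same bound for this part. ∎

## Appendix C: Proof of Lemma 3

We replace the coordinates of $\mathsf e$ by those of $\mathbf q$, one at a time. Put

$$O_i=(q_1,\dots,q_i,\mathsf e_{i+1},\dots,\mathsf e_N),\qquad A_i=\mathbb E\{\sigma_1+\dots+\sigma_i\mid O_i\},$$

with $A_0=0$. The sign $\sigma_i$ is independent of $(O_{i-1},\sigma_1,\dots,\sigma_{i-1})$, and $O_i$ is a function of $(O_{i-1},\sigma_i)$. Hence $A_i=\mathbb E\{A_{i-1}+\sigma_i\mid O_i\}$, which implies

$$\mathbb EA_i^2-\mathbb EA_{i-1}^2=\mathbb E\big\{2\sigma_iA_i-(A_i-A_{i-1})^2\big\}.\tag{13}$$

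Condition on $Z=(q_1,\dots,q_{i-1},\mathsf e_{i+1},\dots,\mathsf e_N)$, and write $m=m_i$. Let $P_k$ be the conditional probability of $\mathsf e_i=k$, and let $P_*=\min_kP_k$. Let $a_k$ be the value of $A_i$ when $q_i=k$, chosen arbitrarily if this event has probability zero. Put

$$\Delta_k=a_{k+1}-a_k,\qquad\mathcal E=\sum_{k\in\mathbb Z_m}\big(\sqrt{P_{k+1}}-\sqrt{P_k}\big)^2.$$

Given also $\mathsf e_i=k$, the variable $A_{i-1}$ is constant, while $A_i$ equals $a_k$ or $a_{k+1}$ according to $\sigma_i$. Since $\sum_k\Delta_k=0$, the conditional mean of the expression in braces in (13) is at most

$$\sum_k\Big((P_k-P_*)\Delta_k-\tfrac14P_k\Delta_k^2\Big)\le\sum_{P_k>0}\frac{(P_k-P_*)^2}{P_k}\le4\sum_k\big(\sqrt{P_k}-\sqrt{P_*}\big)^2.$$

Two arcs of the cycle join $k$ to a minimizer of $P$. Summing the increments of $\sqrt P$ along both arcs gives $2(\sqrt{P_k}-\sqrt{P_*})\le\sqrt{m\mathcal E}$. The last display is therefore at most $m^2\mathcal E$.

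Next, $q_i=k$ has conditional probability $(P_k+P_{k-1})/2$. For $s,t\ge0$ with $s+t>0$,

$$\frac{s\ln s+t\ln t}2-\frac{s+t}2\ln\frac{s+t}2\ge\frac{(s-t)^2}{4(s+t)}\ge\frac{(\sqrt s-\sqrt t)^2}4.$$

The first inequality follows from $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$ for $|y|\le1$. Summing around the cycle and averaging over $Z$ gives $\mathcal H(O_i)-\mathcal H(O_{i-1})\ge\mathbb E\mathcal E/4$.

Thus (13) is at most $4S^2(\mathcal H(O_i)-\mathcal H(O_{i-1}))$. Summing over $i$ gives

$$\mathbb EA_N^2\le4S^2\big(\mathcal H(\mathbf q)-\mathcal H(\mathsf e)\big)\le4S^2\Big(\sum_i\ln m_i-\mathcal H(\mathsf e)\Big),$$

which is the claim. ∎

## Appendix D: Proof of Theorem 2

Fix the shared randomness. All bounds below are uniform in its value. Put $S=2^b$ and $T=\ln(e/\beta)\ge1$.

*1) Reduction to Fisher information:* Fix one real coordinate of $\mathbf x$, and define $\lambda_i,\lambda_i'$ for antenna $i$ by (8). The Fisher information of $(W,\mathbf q)$ about this coordinate is $\rho J(\mathbf x)$, where

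$$J(\mathbf x)=\mathbb E_{\mathbf x}\Big(\mathbb E_{\mathbf x}\Big\{\sum_i\lambda_i\Bigm|W,\mathbf q\Big\}\Big)^2.$$

We will show, for each of the $2K$ coordinates, that

$$\int J\,p\,d\mathbf x\le CMbS^2\beta T^2.\tag{14}$$

This implies the theorem. By the entropy isoperimetric inequality [20], a density on $\mathbb R^{2K}$ whose Fisher information matrix has trace $\mathcal J$ has differential entropy at least $K\ln(4\pi eK/\mathcal J)$. Apply it to the posterior density of $\mathbf x$ given $(W,\mathbf q)$. The mean of $\mathcal J$ equals the finite Fisher information of $p$ plus $\rho$ times the sum of the $2K$ integrals in (14). Since $\rho\beta\ge1$, Jensen's inequality bounds $I(\mathbf x;W,\mathbf q)$ by the right side of (9). Finally, $R\le I(\mathbf x;W,\mathbf q)$ because the symbols are independent.

If $\beta=1$, then (14) follows from $J\le2M$. We may thus assume $B=\beta\log\rho$.

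*2) Truncation:* Let $\lambda_i''=\lambda_i'\mathbf 1\{|\lambda_i|\le2T\}$. Given $\mathbf g_i$, the variable $\lambda_i$ is $\mathcal N(0,2|g_i^\circ|^2)$. Both truncations have conditional mean zero. Gaussian tail bounds, together with the exponential distribution of $|g_i^\circ|^2$, give

$$\mathbb E\{|\lambda_i'-\lambda_i''|\mid\mathbf g_i\}\le C\sqrt Te^{-T},\qquad\mathbb E(\lambda_i-\lambda_i'')^2\le CT^2e^{-T}.\tag{15}$$

By independence across antennas,

$$J(\mathbf x)\le2\,\mathbb E_{\mathbf x}\Big(\mathbb E_{\mathbf x}\Big\{\sum_i\lambda_i''\Bigm|W,\mathbf q\Big\}\Big)^2+CMT^2e^{-T}.\tag{16}$$

*3) Edges and signs:* Fix a value $w$ of positive probability. Let $P$ be the Gaussian law of $\mathbf H$, and let $P^w$ be its conditional law given $W=w$. Then

$$D_w:=D(P^w\|P)=-\ln\Pr\{W=w\},\qquad\mathbb ED_W=\mathcal H(W)\le BM.$$

We use the fixed quantizers $Q_i(\cdot,w)$ under both laws. For one antenna and a given $\mathbf x$, define

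$$\pi_s=\Pr\{q=s\mid\mathbf g\},\qquad\alpha_s=\frac1{2T}\mathbb E_{\mathbf x}\{\lambda''\mathbf 1\{q=s\}\mid\mathbf g\}.$$

Then $|\alpha_s|\le\pi_s$ and $\sum_s\alpha_s=0$. Write $\alpha_s^\pm$ for the positive and negative parts. Given $\mathbf g$, draw a directed edge $\mathsf e$ on the $S$ word values with probabilities

$$\Pr\{\mathsf e=(s,s')\}=\frac{2\alpha_s^-\alpha_{s'}^+}{\sum_r\alpha_r^+}\quad(s\ne s'),\qquad\Pr\{\mathsf e=(s,s)\}=\pi_s-|\alpha_s|,\tag{17}$$

where $0/0=0$. The head of this edge has distribution $\pi+\alpha$, and its tail has distribution $\pi-\alpha$.

Draw an independent uniform sign $\sigma$. Output the head if $\sigma=1$ and the tail otherwise. Given $\mathbf g$, the output $q$ has distribution $\pi$, and $\mathbb E\{\sigma\mathbf 1\{q=s\}\mid\mathbf g\}=\alpha_s$.

Do this independently at all antennas. The law of $(\mathbf H,\mathbf q)$ is unchanged, and $2T\sigma_i$ has the same conditional mean given $(\mathbf H,\mathbf q)$ as $\lambda_i''$. Writing $\mathbb E^w$ for expectation under $P^w$, (16) becomes

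$$J(\mathbf x)\le8T^2\sum_w\Pr\{W=w\}J_w(\mathbf x)+CMT^2e^{-T},\tag{18}$$

where $J_w(\mathbf x)=\mathbb E^w\big(\mathbb E^w\{\sum_i\sigma_i\mid\mathbf q\}\big)^2$.

*4) Sharing the memory among symbols:* Let $L=1+\lfloor(\log\rho)/(16b)\rfloor$. Draw independent test symbols $\mathbf x^{(1)},\dots,\mathbf x^{(L)}$ from $p$, and condition on them for now. Given $\mathbf H$, draw independent edges $\mathsf e_i^{(l)}$ by (17) at the symbols $\mathbf x^{(l)}$. This extends both $P$ and $P^w$ by the same transition probabilities.

For a given $l$, let $V_i=(\mathsf e_i^{(1)},\dots,\mathsf e_i^{(l-1)})$ and $V=(V_1,\dots,V_M)$. Each $V_i$ takes at most $S^{2(L-1)}\le\rho^{1/8}$ values. Define

$$d_l=\mathbb E^wD\big(P^w_{\mathsf e^{(l)}\mid V}\,\big\|\,P_{\mathsf e^{(l)}\mid V}\big).$$

The chain rule and data processing give

$$\sum_{l=1}^Ld_l\le D_w.\tag{19}$$

*5) Decomposition into cycles:* Under $P$, the edges $\mathsf e_i^{(l)}$ are independent given $V$, and the law of each depends only on $V_i$. View this law, for $V_i=v$, as a weighted directed graph. In a fixed order, subtract the largest possible constant weight from each simple directed cycle, including loops. Let $\kappa_i(v)$ be the total weight that remains.

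The remainder is acyclic. It splits into paths of fewer than $S$ edges, running from vertices with excess outflow to vertices with excess inflow. The path weights sum to half the total absolute imbalance, and removing cycles does not change that imbalance. Consequently,

$$\kappa_i(v)\le S\sum_s\big|\mathbb E_P\{\alpha_s\mid V_i=v\}\big|.\tag{20}$$

Given $(V_i,\mathsf e_i^{(l)})$, assign the edge at random to a cycle or to the remainder, in proportion to their weights on that edge. Use the same rule under both laws. In the first case, let the label $\mathsf c_i$ be the cycle. In the second case, call antenna $i$ *exceptional*, and let $\mathsf c_i$ record this fact and the edge itself. Let $N_l$ count the exceptional antennas.

Under $P$, given $(V,\mathsf c)$, the nonexceptional edges are independent and uniform on their cycles. Adding the labels does not change the divergence $d_l$. By the chain rule, the mean divergence between the two conditional laws of the edges given $(V,\mathsf c)$ is at most $d_l$.

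Revealing $(V,\mathsf c)$ can only increase the second moment that defines $J_w$. Given these variables, the exceptional words depend only on their own independent signs. We apply Lemma 3 to the other antennas. The exceptional signs sum to a variable with second moment $\mathbb E^wN_l$. Hence

$$J_w(\mathbf x^{(l)})\le8S^2d_l+2\mathbb E^wN_l.\tag{21}$$

*6) Counting exceptional antennas:* We use the variational inequality $\mathbb E_\mu F\le D(\mu\|\nu)+\ln\mathbb E_\nu e^F$. If $N$ is a sum of indicators that are independent under $\nu$, it gives

$$t\,\mathbb E_\mu N\le D(\mu\|\nu)+(e^t-1)\mathbb E_\nu N\qquad(t>0).\tag{22}$$

Applying (22) conditionally on $V$, with $t=1$, yields

$$\mathbb E^wN_l\le d_l+2\,\mathbb E^w\sum_i\kappa_i(V_i).\tag{23}$$

Call $v$ *rare* for antenna $i$ if $P\{V_i=v\}<\rho^{-1/4}$. Under $P$, each $V_i$ is rare with probability at most $\rho^{-1/8}$, independently across $i$. Applying (22) with $t=(\ln\rho)/16$ gives

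$$\mathbb E^w\#\{i:V_i\text{ is rare}\}\le\frac{C(D_w+M\rho^{-1/16})}{\log\rho}.\tag{24}$$

For rare values, we use $\kappa_i\le1$. For any other $v$, the $P$-conditional density of $\mathbf g_i$ given $V_i=v$ is at most $\rho^{1/4}$ times the Gaussian density, and it does not depend on $\mathbf x^{(l)}$. Since $Q_i(z_i,w)$ is a function of $z_i$, Lemma 2, (15) and (20) give

$$\int\kappa_i(v)\,p(\mathbf x^{(l)})\,d\mathbf x^{(l)}\le CS\big(\rho^{-1/16}+e^{-T}\big).\tag{25}$$

*7) Conclusion:* The law of $V$ under $P^w$ does not depend on $\mathbf x^{(l)}$. Average (21) over the test symbols and over $l$. By (19) and (23)–(25),

$$\int J_w\,p\,d\mathbf x\le\frac{CbS^2D_w}{\log\rho}+CMS\big(\rho^{-1/16}+e^{-T}\big).$$

Finally, $\mathbb ED_W\le\beta M\log\rho$, $e^{-T}\le\beta$, and $\rho^{-1/16}\le C/\log\rho\le C\beta$ because $B\ge1$. Substitution into (18) proves (14). ∎

## References

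[1] L. Van der Perre, L. Liu, and E. G. Larsson, "Efficient DSP and circuit architectures for massive MIMO: State-of-the-art and future directions," arXiv:1807.05882, 2018.

[2] Y. Fang, L. Chen, Y. Chen, and H. Yin, "Finite-precision arithmetic transceiver for massive MIMO systems," arXiv:2401.13442, 2024.

[3] P. Blanchard, N. J. Higham, and T. Mary, "A class of fast and accurate summation algorithms," *SIAM J. Sci. Comput.*, 2020.

[4] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[5] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," arXiv:1806.08968, 2018.

[6] Z. Liu, A. Bhandari, and B. Clerckx, "λ-MIMO: Massive MIMO via modulo sampling," arXiv:2210.10193, 2022.

[7] E. Romanov and O. Ordentlich, "Spiked covariance estimation from modulo-reduced measurements," in *Proc. AISTATS*, 2022.

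[8] O. Castañeda, S. Jacobsson, G. Durisi, T. Goldstein, and C. Studer, "Finite-alphabet MMSE equalization for all-digital massive MU-MIMO mmWave communication," *IEEE J. Sel. Areas Commun.*, 2020.

[9] S. Jacobsson, G. Durisi, M. Coldrey, T. Goldstein, and C. Studer, "Quantized precoding for massive MU-MIMO," *IEEE Trans. Commun.*, 2017.

[10] D. Hill and M. Slawski, "Linear regression from 1-bit quantized data," arXiv:2603.28989, 2026.

[11] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100, 2019.

[13] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, 1993.

[14] M. G. Arnold, "The residue logarithmic number system: Theory and implementation," in *Proc. IEEE Symp. Computer Arithmetic*, 2005.

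[15] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, 2006.

[16] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, 1996.

[17] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, 2006.

[18] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[19] O. Ordentlich and U. Erez, "Integer-forcing source coding," *IEEE Trans. Inf. Theory*, 2017.

[20] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.
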